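# Distributional Robustness and Regularization without Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

Derman and Mannor (2020) bound the Wasserstein distributionally robust value of a Markov decision process from below by an average of empirical values, minus a multiple of the radius. Their proof rests on convex duality. We derive the bound in three displayed lines from one classical matrix identity, with no auxiliary lemma. The resulting coefficient is computable from the estimated models. It never exceeds the original coefficient and can be smaller by a factor approaching $1-\gamma$, where $\gamma$ is the discount factor. The same argument covers state-wise radii and linear value function approximation.

## 1. Introduction

Markov decision processes (MDPs) are the standard model of sequential decision-making (Puterman, 2014). Their transitions are usually estimated from data, so a policy may earn much less than its estimated value (Mannor et al., 2007). One remedy is to *regularize* the estimate by subtracting a penalty. Another is to *robustify* it by evaluating the policy under the least favorable distribution near the data. In single-stage problems, the Wasserstein distance links the two (Kuhn et al., 2019).

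The main theorem of Derman and Mannor (2020, Thm. 3.1) carries this link over to MDPs. Its proof relaxes the transport constraint, extends the value function beyond the set of transition models, and passes to a convex closure and its biconjugate. It also applies a minimax theorem twice and quotes the simulation lemma.

We show that it suffices to subtract two Bellman equations, solve for the difference *in the estimated model*, and average. Sec. 2 describes the setting. Sec. 3 states the bound (Thm. 3.1) and its extension to linear approximation (Thm. 3.2). Sec. 4 examines tightness and shows that one identification in the original setup must be avoided. The proofs are in the Appendix, and that of the main theorem is complete in App. A.1.

**Related Work.** Chen and Paschalidis (2020, Ch. 8) give an exposition of the theorem that also uses weak duality and conjugate functions. A shorter route can be assembled from two known results. The simulation lemma (Kearns and Singh, 2002; Strehl and Littman, 2008), commonly proved by a sup-norm recursion, makes the value Lipschitz in the model. The Kantorovich–Rubinstein theorem then controls its expectation (Kuhn et al., 2019, Sec. 1).

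Our proof pares that route down, and its ingredients are classical. The identity is the resolvent form of the simulation lemma (see Agarwal et al., 2022, Ch. 2), and the averaging step is the elementary half of the Kantorovich–Rubinstein theorem. We derive each in one line. Working at the estimated models removes the recursion and the global Lipschitz estimate. It also gives a coefficient that no global Lipschitz estimate can give (Example 4.1).

Penalties built from occupancy measures appear in Gadot et al. (2023) and Kumar et al. (2025), for norm balls of rewards and of transitions. Neufeld and Sester (2025) obtain a bound linear in the radius for Wasserstein balls of next-state distributions. Here the ball consists of distributions over whole models.

**Notation.** We write $\mathcal M(\mathcal E)$ for the Borel probability measures on $\mathcal E$, $\delta_p$ for the unit mass at $p$, and $[n]=\{1,\dots,n\}$.

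## 2. From MDPs to Wasserstein Ambiguity

### 2.1. Markov Decision Process

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, let $|r(x,a)|\le R_{\max}$, and let $\gamma\in[0,1)$. A *model* $p$ consists of distributions $p(\cdot|x,a)\in\mathcal M(\mathcal S)$, and $p_x$ denotes its block at state $x$. Models range over a compact set $\mathcal P$.

Given a policy $\pi:\mathcal S\to\mathcal A$, put $r^\pi(x)=r(x,\pi(x))$ and $P(x,y)=p(y|x,\pi(x))$. The matrix $Q$ is obtained in the same way from a model $q$. The *occupancy matrix* and the *value function* are

$$
G_p^\pi=\sum_{t\ge0}\gamma^tP^t=(I-\gamma P)^{-1},\qquad v_p^\pi=G_p^\pi r^\pi .
$$

Each $P^t$ is stochastic, so the rows of $G^\pi_p$ are nonnegative and sum to $1/(1-\gamma)$. Hence

$$
0\le G_p^\pi(s,x)\le\frac1{1-\gamma},\qquad \|v_p^\pi\|_\infty\le\frac{R_{\max}}{1-\gamma}. \tag{1}
$$

### 2.2. Wasserstein Distributionally Robust Value

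Fix any norm $\|\cdot\|$ on real arrays $z=(z(y|x,a))$. As in Derman and Mannor (2020, App. B.1), let $\beta$ be a constant such that, for all $z$,

$$
\sum_{x\in\mathcal S}\|z_x\|_{\infty,1}\le\beta\|z\|,\qquad\text{where }\ \|z_x\|_{\infty,1}=\max_{a}\sum_{y}|z(y|x,a)|. \tag{2}
$$

**Definition 2.1.** For $\nu,\mu\in\mathcal M(\mathcal P)$, the **1-Wasserstein distance** $d(\nu,\mu)$ is the infimum of $\mathbb E\|q-p\|$ over all couplings, that is, random pairs with $q\sim\nu$ and $p\sim\mu$. The ball of radius $\alpha\geq 0$ around $\nu$ is $\mathfrak M_\alpha(\nu)=\{\mu:d(\nu,\mu)\le\alpha\}$.

The *distributionally robust value* over an ambiguity set $\mathfrak M\subseteq\mathcal M(\mathcal P)$ is

$$
v^\pi_{\mathfrak M}(s)=\inf_{\mu\in\mathfrak M}\mathbb E_{p\sim\mu}[v_p^\pi(s)].
$$

The expectation exists because $p\mapsto v_p^\pi$ is bounded and continuous.

## 3. Regularization and Wasserstein Ambiguity

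### 3.1. Empirical Models and Distribution

Let $\hat p_1,\dots,\hat p_n\in\mathcal P$ be estimated models, obtained for instance from the transition counts of $n$ episodes. Their empirical distribution is $\hat\mu_n=\frac1n\sum_i\delta_{\hat p_i}$.

Derman and Mannor write the center of their ambiguity set both as $\hat\mu_n$ and as the product of its marginals. These measures differ in general. Their proof works with the first: it minimizes over mixtures $\frac1n\sum_i\mu_i$ of product measures satisfying

$$
\frac1n\sum_{i=1}^n\mathbb E_{p\sim\mu_i}\|\hat p_i-p\|\le\alpha .
$$

Every such mixture lies in $\mathfrak M_\alpha(\hat\mu_n)$, as one sees by drawing $i$ uniformly, setting $q=\hat p_i$ and drawing $p\sim\mu_i$. A lower bound over the whole ball therefore implies theirs. We treat the product center in Cor. 3.1.

### 3.2. Regularization via Occupancy

The regularizer is determined by the largest discounted number of visits to a state under an estimated model:

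$$
g_s^\pi=\max_{i\in[n],\,x\in\mathcal S}G^\pi_{\hat p_i}(s,x),\qquad
\kappa_s^\pi=\frac{\beta\gamma R_{\max}}{1-\gamma}\,g_s^\pi,\qquad
L=\frac{\beta\gamma R_{\max}}{(1-\gamma)^2}.
$$

**Theorem 3.1 (Tabular Case).** *For every policy $\pi$, state $s$ and radius $\alpha\ge0$, we have $0\le\kappa_s^\pi\le L$ and*

$$
v^\pi_{\mathfrak M_\alpha(\hat\mu_n)}(s)\ \ge\ \frac1n\sum_{i=1}^nv^\pi_{\hat p_i}(s)-\kappa_s^\pi\alpha .
$$

This is the theorem of Derman and Mannor, with the same $L$ and an explicit $\kappa_s^\pi$. The coefficient is read off the matrices that already give the empirical values. Their own coefficient, defined through a conjugate function, always equals $L$ (App. B.2).

The bound also holds for rectangular ambiguity sets, which have one radius per state. Suppose that $\mathcal P=\prod_x\mathcal P_x$ and that the norm is a product norm, $\|z\|=N\big((\|z_x\|)_x\big)$, built from a norm on blocks and an outer norm $N$ such as $\ell_1$ or $\ell_2$. Distances between distributions on $\mathcal P_x$ use the block norm.

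**Corollary 3.1 (Rectangular Case).** *Let $\nu=\bigotimes_x\nu_x\in\mathcal M(\mathcal P)$ be finitely supported. Put $\mathfrak M=\{\bigotimes_x\mu_x: d(\nu_x,\mu_x)\le\alpha_x\text{ for all }x\}$ and $\alpha=N\big((\alpha_x)_x\big)$. Then*

$$
v^\pi_{\mathfrak M}(s)\ \ge\ \mathbb E_{q\sim\nu}[v_q^\pi(s)]-\kappa_s^\pi\alpha ,
$$

*where $\kappa_s^\pi\le L$ is computed with the atoms of $\nu$ in place of the $\hat p_i$.*

On large state spaces, $v^\pi_p(s)$ is replaced by $\Phi(s)^\top\mathbf w_p$, where the vectors $\Phi(s)^\top$ are the rows of a feature matrix $\Phi$ with independent columns. Derman and Mannor (2020, Thm. 3.2) do not specify how $\mathbf w_p$ is chosen. We take it to solve a linear system $C_p\mathbf w_p=b_p$. For a positive diagonal weight matrix $D$, this includes two usual choices:

- least squares, with $C_p=\Phi^\top D\Phi$ and $b_p=\Phi^\top Dv_p^\pi$;
- the projected Bellman equation, with $C_p=\Phi^\top D(I-\gamma P)\Phi$ and $b_p=\Phi^\top Dr^\pi$.

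In both, $C_p$ and $b_p$ are Lipschitz in $p$; for $v_p^\pi$, see (3) below.

**Theorem 3.2 (Linear Approximation Case).** *Fix $\pi$ and $s$. Suppose that $C_p$ and $b_p$ are Lipschitz on $\mathcal P$ and that every $C_p$ is invertible. Then there is a finite $\eta_s^\pi\ge0$ such that, for all $\alpha\ge0$,*

$$
\inf_{\mu\in\mathfrak M_\alpha(\hat\mu_n)}\mathbb E_{p\sim\mu}[\Phi(s)^\top\mathbf w_p]\ \ge\ \frac1n\sum_{i=1}^n\Phi(s)^\top\mathbf w_{\hat p_i}-\eta_s^\pi\alpha .
$$

## 4. Tightness of the Bounds

Our proofs compare each estimated model with an arbitrary model and then average. The next statement shows that this comparison is also necessary. In particular, it identifies the best coefficient in Thm. 3.2 for any other bounded measurable choice of $\mathbf w_p$.

**Proposition 4.1.** *For a bounded Borel function $f$ on $\mathcal P$ and $c\ge0$, the following are equivalent:*

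*(a) $\inf_{\mu\in\mathfrak M_\alpha(\hat\mu_n)}\mathbb E_\mu f\ge\frac1n\sum_if(\hat p_i)-c\alpha$ for all $\alpha\ge0$;*

*(b) $f(\hat p_i)-f(p)\le c\|\hat p_i-p\|$ for all $i\in[n]$ and $p\in\mathcal P$.*

**Example 4.1 (Size of the Coefficient).** We adapt the tightness example of Lobel and Parr (2024). Take one action and at least two states, with reward $R_{\max}$ at state $1$ and $-R_{\max}$ elsewhere. Let $\mathcal P$ contain all models, and use the entrywise $\ell_1$ norm with $\beta=1$. In the model $p^\varepsilon$, state $1$ moves to state $2$ with probability $\varepsilon$ and otherwise stays put, and all other states are absorbing. Then

$$
\frac{v^\pi_{p^0}(1)-v^\pi_{p^\varepsilon}(1)}{\|p^0-p^\varepsilon\|}=\frac{\gamma R_{\max}}{(1-\gamma)(1-\gamma+\gamma\varepsilon)}\ \longrightarrow\ L\qquad(\varepsilon\to0).
$$

If $p^0$ is among the estimates, Prop. 4.1 shows that our coefficient $\kappa_1^\pi=L$ is optimal.

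The same limit shows that no global Lipschitz constant of $p\mapsto v_p^\pi(1)$ is below $L$, whatever the data. Yet if the estimates have uniform rows, Thm. 3.1 gives $\kappa_1^\pi=(1-\gamma+\gamma/|\mathcal S|)L$.

**Example 4.2 (The Two Centers).** Take one action, two states with rewards $r(1)=0$ and $r(2)=1$, and $\gamma=1/2$. For $i=1,2$, let $\hat p_i$ send both states to state $i$. The values at state $1$ are $0$ and $1$, with average $1/2$.

The product of the marginals of $\hat\mu_2$ is uniform on four models: these two, the identity and the swap. Their values at state $1$ are $0$, $1$, $0$ and $2/3$, with average $5/12<1/2$. So the mean under $\nu$ in Cor. 3.1 cannot be replaced by $\frac1n\sum_iv^\pi_{\hat p_i}(s)$. That mixed reading of the original statement fails already at radius zero.

## 5. Discussion

The link between Wasserstein robustness and regularization in MDPs follows from the linearity of policy evaluation. It needs neither convexity nor rectangularity. The price of ambiguity is controlled by how often the estimated dynamics visit a single state. Since this quantity depends on the policy, the regularizer can change which policy is preferred, whereas the constant penalty $L\alpha$ cannot. Optimizing the regularized objective is a natural next question.

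## Appendix A. Regularization and Wasserstein Ambiguity

Throughout, $\pi$ and $s$ are fixed, and we drop the superscript $\pi$.

### A.1. Proof of Theorem 3.1

**Theorem (Tabular Case).** *We have $0\le\kappa_s\le L$ and $v_{\mathfrak M_\alpha(\hat\mu_n)}(s)\ge\frac1n\sum_iv_{\hat p_i}(s)-\kappa_s\alpha$.*

*Proof.* By (1), $0\le\kappa_s\le L$. For any models $q$ and $p$, we have $v_q=G_qr$ and $r=(I-\gamma P)v_p$, so

$$
v_q-v_p=G_q\big[(I-\gamma P)-(I-\gamma Q)\big]v_p=\gamma\,G_q(Q-P)v_p. \tag{3}
$$

Row $x$ of $Q-P$ has $\ell_1$ norm at most $\|q_x-p_x\|_{\infty,1}$. If $q$ is one of the $\hat p_i$, then $0\le G_q(s,x)\le g_s$, and (1) and (2) give

$$
v_q(s)-v_p(s)\ \le\ \frac{\gamma R_{\max}\,g_s}{1-\gamma}\sum_x\|q_x-p_x\|_{\infty,1}\ \le\ \kappa_s\|q-p\|. \tag{4}
$$

Let $\mu\in\mathfrak M_\alpha(\hat\mu_n)$. Take expectations in (4) under a coupling of $q\sim\hat\mu_n$ and $p\sim\mu$, and then take the infimum over couplings:

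$$
\frac1n\sum_{i=1}^nv_{\hat p_i}(s)-\mathbb E_{p\sim\mu}[v_p(s)]\ \le\ \kappa_s\,d(\hat\mu_n,\mu)\ \le\ \kappa_s\alpha. \qquad\blacksquare
$$

### A.2. Proof of Corollary 3.1

*Proof.* Let $\mu=\bigotimes_x\mu_x\in\mathfrak M$. Couple $q_x\sim\nu_x$ with $p_x\sim\mu_x$ optimally, which is possible by compactness, and do so independently over $x$. Then $q\sim\nu$, $p\sim\mu$ and $\mathbb E\|q_x-p_x\|\le\alpha_x$.

Choose a block $u$ that maximizes $\|u\|_{\infty,1}$ subject to $\|u\|=1$. Applying (2) to the array with blocks $\alpha_xu$, whose norm is $\alpha$, gives

$$
\mathbb E\sum_x\|q_x-p_x\|_{\infty,1}\ \le\ \sum_x\alpha_x\|u\|_{\infty,1}\ \le\ \beta\alpha .
$$

Now take expectations in the first inequality of (4). $\blacksquare$

### A.3. Proof of Theorem 3.2

*Proof.* Let $\ell_b$ and $\ell_C$ be Lipschitz constants of $b_p$ and $C_p$, measured in the Euclidean and spectral norms. The map $p\mapsto\mathbf w_p=C_p^{-1}b_p$ is continuous on the compact set $\mathcal P$, so $W=\max_p\|\mathbf w_p\|_2$ is finite. In place of (3) we have

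$$
\mathbf w_q-\mathbf w_p=C_q^{-1}\big[(b_q-b_p)-(C_q-C_p)\mathbf w_p\big].
$$

Hence $\Phi(s)^\top(\mathbf w_q-\mathbf w_p)\le\eta_s\|q-p\|$ whenever $q$ is one of the $\hat p_i$, where

$$
\eta_s=(\ell_b+\ell_CW)\max_{i\in[n]}\big\|\Phi(s)^\top C_{\hat p_i}^{-1}\big\|_2 .
$$

Average over couplings as in App. A.1. $\blacksquare$

## Appendix B. Tightness of the Bounds

### B.1. Proof of Proposition 4.1

*Proof.* Averaging (b) over couplings, as in App. A.1, gives (a).

Conversely, fix $i$ and $p$, and let $\mu=\hat\mu_n+\frac1n(\delta_p-\delta_{\hat p_i})$. This moves mass $1/n$ from $\hat p_i$ to $p$, so $\mu$ lies in the ball of radius $\alpha=\|\hat p_i-p\|/n$. Then (a) gives $\frac1n\big(f(\hat p_i)-f(p)\big)\le c\alpha$, which is (b). $\blacksquare$

### B.2. The Original Coefficient

This computation serves only to compare constants. Derman and Mannor (2020, App. B.1) extend the value function to all arrays $z$ by

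$$
\tilde u(z)=\inf_p\big\{v_p(s)+L\|p-z\|\big\},
$$

where $p$ ranges over all models. Their coefficient is the supremum of the dual norm $\|y\|_*$ over those $y$ for which $\sup_z\{\langle y,z\rangle-\tilde u(z)\}$ is finite.

Models and values are bounded, so $\tilde u(z)-L\|z\|$ is bounded. The supremum over $z$ is therefore finite exactly when $\|y\|_*\le L$, and their coefficient equals $L$.
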